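# Stacking PAGEs: Recursive Variance Reduction Below the √n Rate for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly monotone variational inequality with $n$ components and condition number $\kappa=L/\mu$ can be solved with $\mathcal O((n+\sqrt n\,\kappa)\log\frac1\varepsilon)$ oracle calls. This is optimal in the worst case. We show that a recursive estimator can match this bound on every problem and improve it polynomially on broad classes of problems. We give a single-loop extragradient method with a stack of PAGE-type estimates. Its complexity is $\widetilde{\mathcal O}(n+L_{\rm eff}/\mu)$, where $L_{\rm eff}$ measures how strongly the resolvent of the operator responds to the sampling noise. The result covers nonlinear operators and constraints, and $L_{\rm eff}=\mathcal O(\sqrt nL)$ always holds. For smooth games whose bilinear coupling has a spread spectrum and incoherent noise, the term $\sqrt n\,\kappa$ becomes $n^{1/3}\kappa$. With quadratic regularizers the complexity is $\widetilde{\mathcal O}(n+\kappa)$, so the number of components and the condition number decouple.

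## 1 INTRODUCTION

Let $\mathcal Z\subseteq\mathbb R^d$ be nonempty, closed and convex. A finite-sum variational inequality (VI) asks for $z^*\in\mathcal Z$ such that

$$\langle F(z^*),z-z^*\rangle\ge0\quad\text{for all }z\in\mathcal Z,\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{1}$$

**Example 1 (Minimization).** For $F_i=\nabla f_i$, condition (1) describes the minimizers of a convex average of the $f_i$.

**Example 2 (Saddle points).** For $F_i=(\nabla_xf_i,-\nabla_yf_i)$, it describes the saddle points of a convex–concave average.

One evaluation of $F$ costs $n$ oracle calls, so variance reduced methods evaluate it rarely. In between, they add a sampled difference to a stored vector. SVRG [Johnson and Zhang, 2013] takes the difference to a reference point where $F$ is known. SARAH [Nguyen et al., 2017] and PAGE [Li et al., 2021] take it to the previous iterate, where only an estimate is known. These recursive estimators are biased, but they give better rates in nonconvex minimization.

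Molodtsov et al. [2025] sought the same benefit for VIs. Their method EXTRAPAGE combines PAGE with the extragradient step of Korpelevich [1976], and it outperformed its SVRG counterpart on random bilinear games. Its guarantee, however, is $\mathcal O(n^{3/2}\kappa\log\frac1\varepsilon)$, against $\mathcal O((n+\sqrt n\kappa)\log\frac1\varepsilon)$ for SVRG. They trace the loss to the scalar product

$$\langle\,\text{error of the estimator},\ z-z^*\rangle, \tag{2}$$

whose mean vanishes for unbiased estimators.

No worst-case analysis can show a benefit, because $\sqrt n\kappa$ is already optimal. We show that a benefit exists on individual problems, and that (2) determines its size.

The mean of (2) is a covariance between an error and the displacement that this error causes. Young's inequality bounds it as if every error pointed where the operator is weakest. We bound it by the covariance that an exact solver of a regularized problem would have. This is often far smaller.

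### BRIEF LITERATURE REVIEW

• **Worst-case rates.** The $\sqrt n$ dependence goes back to Palaniappan and Bach [2016] and Carmon et al. [2019]. Alacaoglu and Malitsky [2022] attain $\mathcal O((n+\sqrt n\kappa)\log\frac1\varepsilon)$ with a single loop that pulls the iterate toward the reference point. Han et al. [2024] prove a matching lower bound for linear-span methods. For the residual of monotone problems, Cai et al. [2024] obtain $\widetilde{\mathcal O}(n+\sqrt nLD/\varepsilon)$, where $D$ is the initial distance. Zhou [2026] removes the logarithms and proves optimality.

• **Recursive estimators for VIs.** Beznosikov and Gasnikov [2023] analyze SARAH under cocoercivity. For weak Minty problems, Tran-Dinh and Nguyen-Trung [2026] obtain a factor $n^{3/4}$ with biased estimators and $n^{2/3}$ with unbiased ones. The closest work is Zhou [2026]. It carries an estimate through a sequence of regularized problems and treats the error as a fixed shift of the operator. The effect of the shift is bounded through its Euclidean norm, which gives the $\sqrt n$ rate.

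• **Instance-dependent guarantees.** Noise measured through an inverse Jacobian governs the statistical error of stochastic approximation [Polyak and Juditsky, 1992, Mou et al., 2022]. It also defines the statistical condition number of least squares [Jain et al., 2018]. Our parameter plays a similar role for the linear rate of a nonlinear VI. Its form is that of a covariance penalty [Efron, 2004].

• **Ideas that we use.** Nested reference points are due to Zhou et al. [2018], for nonconvex minimization. Regularizers of geometrically growing strength appear in Allen-Zhu [2018] and Chen and Luo [2024]. The telescoping of each pull term follows Alacaoglu and Malitsky [2022]. Lemma 2 is a leave-one-out argument in the style of Bousquet and Elisseeff [2002].

### CONTRIBUTIONS

- *A complexity bound for each problem.* We define the noise response $\Gamma$ of a finite sum and prove a linear rate governed by it (Theorem 1 and Corollary 1). Only mean-square Lipschitzness and strong monotonicity are assumed.
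- *No price for bias.* Our recursive estimator attains the optimal worst-case complexity (Corollary 2). The dependence on a uniform bound for $\Gamma$ is optimal up to logarithms (Proposition 1).
- *Faster rates for games.* Theorem 2 gives the improvements below under the assumptions of Section 3. The table omits the additive $n$ and the logarithm of the accuracy.

| Problem | Best earlier bound known to us | This paper |
|---|---|---|
| Any strongly monotone finite sum | $\sqrt n\,\kappa$ | $\sqrt n\,\kappa$ |
| Smooth convex terms with a spread, incoherently sampled coupling | $\sqrt n\,\kappa$ | $n^{1/3}\kappa$ |
| The same coupling with quadratic regularizers | $\sqrt n\,\kappa$ | $\kappa\log^3n$ |
| Spread coupling from rank-one data in $\mathbb R^d$, quadratic regularizers | $\sqrt{nd}/\mu$ | $d\log^3n/\mu$ |

### SETUP

**Notation.** Norms are Euclidean, $\|h\|_M^2=h^\top Mh$, and $\Pi$ is the projection onto $\mathcal Z$. We take $n\ge2$ and write $\mathbb E_i$ for the average over $i$. We set

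$$\Delta(u,v)=\langle F(u)-F(v),u-v\rangle,\qquad \xi_i(u,v)=F_i(u)-F_i(v)-F(u)+F(v).$$

A random point $z$ is $\varepsilon$-accurate if $\mathbb E\|z-z^*\|^2\le\varepsilon\|z^0-z^*\|^2$, where $\varepsilon<1/2$.

**Assumption 1 (Lipschitzness).** $\mathbb E_i\|F_i(u)-F_i(v)\|^2\le L^2\|u-v\|^2$ for all $u,v\in\mathcal Z$.

**Assumption 2 (Strong monotonicity).** $\Delta(u,v)\ge\mu\|u-v\|^2$ for all $u,v\in\mathcal Z$, with $\mu>0$.

The components need not be monotone. For $\nu>0$ and $\zeta\in\mathbb R^d$, the resolvent $R_\nu(\zeta)$ is the point $u\in\mathcal Z$ satisfying

$$\langle F(u)+\nu u-\zeta,\ z-u\rangle\ge0\quad\text{for all }z\in\mathcal Z.$$

It is well defined, since a continuous strongly monotone VI has a unique solution [Facchinei and Pang, 2003].

**Definition 1 (Noise response).** For $\lambda>0$, let $\Gamma(\lambda)$ be the smallest nonnegative constant such that

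$$\frac1s\,\mathbb E_i\big\langle R_\nu(\zeta)-R_\nu(\zeta-s\xi_i),\ \xi_i\big\rangle\le\Gamma(\lambda)\Big(\|u-v\|^2+\frac{\Delta(u,o)+\Delta(v,o)}\nu\Big) \tag{3}$$

for all $\nu\ge\lambda$, $s>0$, $\zeta\in\mathbb R^d$ and $u,v,o\in\mathcal Z$, where $\xi_i=\xi_i(u,v)$. Let $\Gamma^0(\lambda)\ge\Gamma(\lambda)$ be the corresponding constant without the two $\Delta$ terms.

Both functions are nonincreasing and, by Lemma 1, finite. For an unconstrained affine operator with matrix $A$, the left side of (3) equals $\mathbb E_i\,\xi_i^\top(A+\nu I)^{-1}\xi_i$. For isotropic noise this depends on the normalized trace of $(A+\nu I)^{-1}$, whereas a worst-case analysis uses its norm.

## 2 ALGORITHMS AND CONVERGENCE ANALYSIS

Our method stores points $w_0,\dots,w_J$ together with estimates $G_j$ of $F(w_j)$. Level $j$ is renewed once in $2^j$ iterations on average. The top level is exact.

**Algorithm 1** STACKPAGE

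1. **Input:** $z^0\in\mathcal Z$. Set $w_j^0=z^0$ and $G_j^0=F(z^0)$ for $j=0,\dots,J$.
2. **Parameters:** stepsize $\gamma$, weights $a_0,\dots,a_J$, positive batch sizes $m_0,\dots,m_{J-1}$.
3. **For** $t=0,\dots,T-1$, perform Lines 4–8.
4. Set $z^{t+1/2}=\Pi\Big(\dfrac{z^t+\sum_ja_jw_j^t-\gamma G_0^t}{1+\sum_ja_j}\Big)$.
5. Draw a uniform index $i$ and set
$$z^{t+1}=\Pi\Big(z^t-\sum_ja_j(z^{t+1/2}-w_j^t)-\gamma\big[G_0^t+F_i(z^{t+1/2})-F_i(w_0^t)\big]\Big).$$
6. Draw a level $j_t\in\{0,\dots,J\}$ with $\mathbb P(j_t\ge j)=2^{-j}$.
7. If $j_t=J$, set $G=F(z^{t+1/2})$. Otherwise put $j=j_t$, draw a batch $\mathcal S^t$ of $m_j$ uniform indices with replacement, and set
$$G=G_{j+1}^t+\frac1{m_j}\sum_{i\in\mathcal S^t}\big[F_i(z^{t+1/2})-F_i(w_{j+1}^t)\big].$$
8. Set $(w_k^{t+1},G_k^{t+1})=(z^{t+1/2},G)$ for $k\le j_t$. Keep the other levels unchanged.
9. **Output:** $z^T$.

Every draw uses fresh randomness. Since $w_0^t=z^{t-1/2}$ for $t\ge1$, the bracket in Line 5 is a PAGE step.

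The method differs from EXTRAPAGE in two ways. First, the coin that chooses between a cheap step and a full evaluation becomes a random level, so that partial refreshes occur at all time scales. Second, each stored point pulls the iterate toward itself. These pulls control the differences sampled in Line 7. The estimator remains biased, because the error of a batch persists for many iterations.

We first record three bounds on the noise response.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) We always have $\Gamma(\lambda)\le\Gamma^0(\lambda)\le L^2/\lambda$.*

*(b) If $\mathbb E_i\|F_i(u)-F_i(v)\|^2\le\ell\,\Delta(u,v)$ for all $u,v$, then $\Gamma(\lambda)\le2\ell$.*

*(c) If some $M\succ0$ satisfies $\Delta(u,v)\ge\|u-v\|_M^2$ and $\mathbb E_i\|\xi_i(u,v)\|_{M^{-1}}^2\le C\|u-v\|^2$ for all $u,v$, then $\Gamma^0(\lambda)\le C$.*

Thus $\Gamma$ covers both the Lipschitz and the cocoercive regimes. Part (c) covers problems that are well behaved in a metric unknown to the algorithm.

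Put $\lambda_j=2^{-j}L$. The following is our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $J\ge0$ and positive numbers $\theta_0,\dots,\theta_{J-1}$ with sum at most $1$, and set $\theta_{-1}=\theta_J=0$. Run Algorithm 1 with*

$$\gamma=\frac1{2L},\qquad a_j=2^{-j}\Big(\mathbf 1_{\{j=0\}}+\frac{\theta_{j-1}+\theta_j}2\Big),\qquad m_j\ge\frac{1056\,\Gamma(\lambda_j)}{\theta_j^2\lambda_j}. \tag{4}$$

*Then, with $\rho=\min\{\mu/(12L),\,2^{-J-2}\}$,*

$$\mathbb E\|z^T-z^*\|^2\le\Big(3+\frac{2^J}{12}\Big)(1-\rho)^T\|z^0-z^*\|^2.$$

*If (4) holds with $\Gamma^0$ in place of $\Gamma$, the first factor can be replaced by $3$.*

The stepsize is that of the deterministic method and does not depend on $n$.

The proof handles (2) as follows. While the error of a batch is in use, we compare the iterates with the solution of a regularized problem in which this error is amplified $s$ times. Monotonicity bounds the contribution of the batch by three terms:

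- the response (3);
- distances that the pulls control;
- $1/(s-1)$ times the contributions of younger batches.

This recursion closes because the $\theta_j$ have a bounded sum. The amplified problem appears only in the analysis.

Optimizing the parameters leads to the effective constant

$$L_{\rm eff}=\min_{J\ge0}\Big\{L+n\lambda_J+\Big(\sum_{j<J}\Gamma(\lambda_j)^{1/3}\Big)^3\Big\}, \tag{5}$$

where the minimum is read as an infimum if it is not attained.

**Corollary 1.** *Under Assumptions 1 and 2, Algorithm 1 with suitable parameters finds an $\varepsilon$-accurate point using*

$$\mathcal O\Big(\Big(n+\frac{L_{\rm eff}}\mu\Big)\log\frac n\varepsilon\Big)\quad\text{oracle calls in expectation.}$$

*If (5) is computed with $\Gamma^0$, the logarithm can be replaced by $\log\frac1\varepsilon$.*

**Corollary 2.** *The expected number of oracle calls is $\mathcal O((n+\sqrt n\kappa)\log\frac1\varepsilon)$ on every problem. If $\Gamma(\lambda)\le\bar\Gamma$ for all $\lambda$, it is*

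$$\mathcal O\Big(\Big(n+\frac{L+\bar\Gamma\log^3n}\mu\Big)\log\frac n\varepsilon\Big).$$

The first bound is the optimal worst-case rate. The term $\bar\Gamma/\mu$ in the second is necessary across the range from $L$ to $\sqrt nL$.

**Proposition 1.** *Let $m$ divide $n$ and let $L\ge3\sqrt m\,\mu$. There is an unconstrained problem satisfying Assumptions 1 and 2, with $\Gamma\le4\sqrt mL$, that has the following property. Any randomized method that starts at $0$, and keeps its queries and output in the span of earlier oracle answers, needs at least $\frac{\sqrt mL}{6\mu}\log\frac1{2\varepsilon}$ calls in expectation to be $\varepsilon$-accurate.*

**Remark 1 (Tuning).** The choice $\theta_j=1/J$, $m_j=\lceil n2^{j-J}\rceil$ does not involve $\Gamma$. For some $J\le\log_2n$, it attains Corollary 1 up to a factor $\mathcal O(\log^3n)$. Hence only the depth of the stack has to be tuned.

**Remark 2 (Monotone problems).** Let $\mathcal Z=\mathbb R^d$ and let $F$ be merely monotone, with a zero within distance $D$ of $z^0$. For $\varepsilon\le LD$, regularization gives $\mathbb E\|F(z^T)\|\le\varepsilon$ after $\mathcal O\big((n+L_{\rm eff}D/\varepsilon)\log\frac{nLD}\varepsilon\big)$ expected calls.

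Both remarks are proved in Appendix B.

## 3 BILINEAR SADDLE POINT PROBLEMS

We now estimate $L_{\rm eff}$ for the games

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\big[f_i(x)+x^\top B_iy-g_i(y)\big]. \tag{6}$$

The functions $f_i,g_i$ are arbitrary convex functions with $\ell$-Lipschitz gradients, and their averages are $\mu$-strongly convex. By *quadratic regularizers* we mean the case $\ell=\mu$, where each of them is $\frac\mu2\|\cdot\|^2$ plus an affine term. The bilinear benchmark of Molodtsov et al. [2025] has this form.

Let $B=\mathbb E_iB_i$ have singular values $\sigma_1\le\dots\le\sigma_d$. Let the columns of $U_k$ and $U_k'$ be the left and right singular vectors for $\sigma_1,\dots,\sigma_k$.

**Assumption 3 (Spread spectrum).** For some $\beta>0$ and $\alpha\ge1$, we have $\sigma_k\ge\beta(k/d)^\alpha$ for all $k$.

**Assumption 4 (Incoherent noise).** For all $k$ and all unit vectors $x,y$,

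$$\max\big\{\mathbb E_i\|U_k^\top(B_i-B)y\|^2,\ \ \mathbb E_i\|U_k'^\top(B_i-B)^\top x\|^2\big\}\le\delta^2\Big(\frac kd+\frac1n\Big).$$

The case $\alpha=1$ includes evenly spaced singular values. Assumption 3 does not make the problem well conditioned, since $\sigma_1$ may be far below $\mu$. Assumption 4 says that the weak directions receive no more than their share of the noise.

**Example 3 (Random perturbations).** Fix $B$ and let $B_i=B+W_i-\frac1n\sum_kW_k$, where the $W_i$ have independent $\mathcal N(0,\varsigma^2/d)$ entries. Assumption 4 holds with $\delta^2=8\varsigma^2$, with probability at least $1-2de^{-d/2}$.

**Example 4 (Rank-one data).** Let $B_i=\phi_i\psi_i^\top$, as in instrumental variable regression. Suppose that $\mathbb E_i\langle\phi_i,x\rangle^4\le K$ and $\mathbb E_i\langle\psi_i,x\rangle^4\le K$ for all unit $x$. Then Assumption 4 holds with $\delta^2=Kd$.

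Taking $k=d$ in Assumption 4 shows that (6) satisfies Assumption 1 with $L=\ell+\|B\|+2\delta$.

**Theorem 2.** *Let the game (6) satisfy Assumptions 3 and 4.*

*(a) If $\alpha=1$, then*

$$L_{\rm eff}=\mathcal O\Big(L+\Big(\ell+\frac{\delta^2}\beta\Big)\log^3n+\Big(\frac{n\ell\delta^4}{\beta^2}\Big)^{1/3}\Big).$$

*If also $\ell=\mathcal O(\mu)$, the expected number of oracle calls is*

$$\mathcal O\Big(\Big(n+\frac L\mu+\frac{\delta^2\log^3n}{\beta\mu}\Big)\log\frac n\varepsilon\Big).$$

*(b) If $\beta=\Omega(L)$, then for every $\alpha\ge1$ and every $\ell$ the expected number of oracle calls is*

$$\mathcal O\Big(\Big(n+n^{\frac{2\alpha-1}{4\alpha-1}}\kappa\Big)\log\frac n\varepsilon\Big).$$

The exponent in (b) is $1/3$ for $\alpha=1$, and it is below $1/2$ for every $\alpha$. Part (a) with $\beta=\Omega(L)$ and quadratic regularizers gives $\widetilde{\mathcal O}(n+\kappa)$. Up to logarithms, this is one pass over the data plus the cost of a problem with a single component.

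The last row of the table is part (a) for Example 4, with $K$, $\beta$ and $\|B\|$ of order one. In that case $L$ is of order $\sqrt d$.

## 4 DISCUSSION

Bias does not force a worse rate for monotone VIs. A recursive estimator attains the optimal worst-case complexity. It also gives polynomially better guarantees when the resolvent responds weakly to the noise.

Several questions remain open. Proposition 1 is a lower bound for a class of problems, and we do not claim that $L_{\rm eff}$ is optimal for each instance. We do not know whether the factor $\log^3n$ or the exponent $1/3$ can be lowered. Our comparison with earlier methods concerns their guarantees: we have not proved that a single reference point cannot attain Corollary 1. The constants in (4) are not optimized, and we report no experiments.

## REFERENCES

A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

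Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

A. Beznosikov and A. Gasnikov. SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities. In *Data Analysis and Optimization*, Springer, 2023.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

X. Cai, A. Alacaoglu, and J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. *ICLR*, 2024.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 25, 2024.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

B. Efron. The estimation of prediction error: Covariance penalties and cross-validation. *JASA*, 99, 2004.

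F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 25, 2024.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12, 1976.

G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171, 2018.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

G. Molodtsov, V. Parfenov, E. Petrov, G. Evseev, D. Medyakov, and A. Beznosikov. When extragradient meets PAGE: Bridging two giants to boost variational inequalities. *UAI*, 2025.

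W. Mou, K. Khamaru, M. Wainwright, P. Bartlett, and M. Jordan. Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518, 2022.

L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NeurIPS*, 2016.

B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

Q. Tran-Dinh and N. Nguyen-Trung. Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions. arXiv:2603.15576, 2026.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

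---

# Supplementary Material

## A GENERAL INEQUALITIES

**Resolvents.** Let $u=R_\nu(\zeta)$ and $u'=R_\nu(\zeta-h)$. Testing each defining inequality at the other point and adding gives

$$\Delta(u,u')+\nu\|u-u'\|^2\le\langle h,u-u'\rangle. \tag{Res}$$

**Two projections.** Let $x=\Pi(z-v)$, $z^+=\Pi(z-v')$ and $u\in\mathcal Z$. The optimality conditions of the projections give

$$2\langle v',z^+-u\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2,$$
$$2\langle v,x-z^+\rangle\le\|z^+-z\|^2-\|x-z\|^2-\|z^+-x\|^2.$$

Adding both to $2\langle v'-v,x-z^+\rangle\le\|v'-v\|^2+\|z^+-x\|^2$ yields

$$\|z^+-u\|^2\le\|z-u\|^2-2\langle v',x-u\rangle-\|x-z\|^2+\|v'-v\|^2. \tag{EG}$$

**Power bounds.** Suppose that $\Gamma(\lambda)\le C_0+C_1\lambda^{-c_1}+C_2\lambda^{-c_2}$ on $(0,L]$, with $c_1,c_2\ge1/2$. Then every $\lambda\ge L/n$ satisfies

$$L_{\rm eff}=\mathcal O\big(n\lambda+C_0\log^3n+C_1\lambda^{-c_1}+C_2\lambda^{-c_2}\big). \tag{Pow}$$

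To see this, take in (5) the smallest $J$ with $\lambda_J\le\lambda$. Then $J\le1+\log_2n$, and $\lambda_j>\lambda$ for $j<J$. The cube root is subadditive, and each power term gives a geometric series. The same argument applies to $\Gamma^0$.

## B PROOFS

We prove Lemma 1 and four auxiliary lemmas, and then Theorem 1. Its consequences and the results on games follow.

### B.1 The noise response

**Proof of Lemma 1.** By (Res), the vector $D=R_\nu(\zeta)-R_\nu(\zeta-h)$ satisfies $\|D\|\le\|h\|/\nu$. Taking $h=s\xi_i$ bounds the left side of (3) by

$$\frac1\nu\mathbb E_i\|\xi_i\|^2\le\frac1\nu\mathbb E_i\|F_i(u)-F_i(v)\|^2.$$

This proves (a). For (b), inserting $F_i(o)$ shows that the last expectation is at most $2\ell(\Delta(u,o)+\Delta(v,o))$. For (c), (Res) gives $\|D\|_M^2\le\langle h,D\rangle\le\|h\|_{M^{-1}}\|D\|_M$, and hence $\langle h,D\rangle\le\|h\|_{M^{-1}}^2$. □

Batching divides the response by the batch size, although the resolvent is nonlinear.

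**Lemma 2.** *Let $\bar\xi=\frac1m\sum_{k=1}^m\xi_{i_k}(u,v)$, with independent uniform indices. For all $\nu\ge\lambda$, $s>0$, $\zeta\in\mathbb R^d$ and $o\in\mathcal Z$,*

$$-\mathbb E\langle\bar\xi,R_\nu(\zeta-s\bar\xi)\rangle\le\frac{s\,\Gamma(\lambda)}m\Big(\|u-v\|^2+\frac{\Delta(u,o)+\Delta(v,o)}\lambda\Big).$$

*Proof.* Put $\zeta'=\zeta-\frac sm\sum_{k\ge2}\xi_{i_k}$. By symmetry, the left side equals $-\mathbb E\langle\xi_{i_1},R_\nu(\zeta'-\frac sm\xi_{i_1})\rangle$. The vector $\xi_{i_1}$ has mean zero and is independent of $\zeta'$, so $\mathbb E\langle\xi_{i_1},R_\nu(\zeta')\rangle=0$. Add this term and apply (3) conditionally on $\zeta'$, with $s/m$ in place of $s$. □

### B.2 One iteration

We use the parameters of Theorem 1 and write

$$x^t=z^{t+1/2},\quad p_k=2^{-k},\quad \omega_k=\frac{a_k}{p_k},\quad X_k^t=\|x^t-w_k^t\|^2,\quad e^t=G_0^t-F(w_0^t).$$

By (4), we have $a_0\ge1$, $\sum_k\omega_k\le2$, and

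$$\sum_{k=0}^Ja_kX_k^t=X_0^t+\frac12\sum_{j<J}\theta_j\big(p_jX_j^t+p_{j+1}X_{j+1}^t\big). \tag{7}$$

Let $\mathbb E_t$ be the expectation conditional on everything drawn before iteration $t$. The point $x^t$ is known at that moment. For $0\le j\le J$, define

$$V_j^t(u)=\|z^t-u\|^2+\sum_{k\le j}\omega_k\|w_k^t-u\|^2.$$

**Lemma 3 (Descent lemma).** *We have $\mathbb E_t\|z^{t+1}-x^t\|^2\le X_0^t/4$. For every $j$ and every $u\in\mathcal Z$ known before iteration $t$,*

$$\begin{aligned}\mathbb E_tV_j^{t+1}(u)\le{}&(1-\rho)V_j^t(u)+6\rho\|x^t-u\|^2-\frac14\sum_{k\le j}a_kX_k^t\\&-2\Big\langle\gamma\big(F(x^t)+e^t\big)+\sum_{k>j}a_k(x^t-w_k^t),\ x^t-u\Big\rangle.\end{aligned}$$

*Proof.* We omit the index $t$. Set

$$v=\gamma G_0+\sum_ka_k(x-w_k),\qquad v'=v+\gamma\big(F_i(x)-F_i(w_0)\big).$$

The optimality condition of Line 4 reads $\langle x-z+v,z'-x\rangle\ge0$ for all $z'\in\mathcal Z$. Thus $x=\Pi(z-v)$, while Line 5 reads $z^{t+1}=\Pi(z-v')$. Moreover,

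$$\mathbb E_tv'=\gamma(F(x)+e)+\sum_ka_k(x-w_k),\qquad\mathbb E_t\|v'-v\|^2\le\gamma^2L^2X_0=\frac{X_0}4.$$

The first claim follows because $\Pi$ is nonexpansive.

The point $w_k$ is replaced by $x$ with probability $p_k$. Therefore

$$\omega_k\big(\mathbb E_t\|w_k^{t+1}-u\|^2-\|w_k-u\|^2\big)=a_k\big(\|x-u\|^2-\|w_k-u\|^2\big)=2a_k\langle x-w_k,x-u\rangle-a_kX_k.$$

Add these identities for $k\le j$ to the expectation of (EG). This gives

$$\begin{aligned}\mathbb E_tV_j^{t+1}(u)\le{}&V_j(u)-\|x-z\|^2-\sum_{k\le j}a_kX_k+\frac{X_0}4\\&-2\Big\langle\gamma(F(x)+e)+\sum_{k>j}a_k(x-w_k),\ x-u\Big\rangle.\end{aligned}$$

Since $\rho\le p_k/4$ for all $k$ and $\sum_k\omega_k\le2$,

$$\rho V_j(u)\le2\rho\Big(\|x-z\|^2+\sum_{k\le j}\omega_kX_k+3\|x-u\|^2\Big)\le\|x-z\|^2+\frac12\sum_{k\le j}a_kX_k+6\rho\|x-u\|^2.$$

Combine the last two displays and use $a_0\ge1$. □

### B.3 The accumulated bias

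Fix $T$ and put $q=1/(1-\rho)$. The first $T$ iterations have finitely many outcomes, so all expectations below are finite. We will use the bound

$$\sum_{k\ge1}q^k(1-p_j)^{k-1}=\frac1{p_j-\rho}\le\frac4{3p_j}. \tag{8}$$

Call $r\in\{0,\dots,T-2\}$ a *batch time* if $j_r<J$. Sums over $r$ and $r'$ in this subsection run over batch times. The *error* and the *lifetime* of the batch $r$ are

$$\bar\xi^r=\frac1{m_{j_r}}\sum_{i\in\mathcal S^r}\xi_i(x^r,w_{j_r+1}^r),\qquad I_r=\{t:\ r<t<T,\ \ j_{t'}<j_r\text{ whenever }r<t'<t\}.$$

The set $I_r$ is an interval starting at $r+1$. Lifetimes of batches of the same level are disjoint.

For all $t<T$ and all $k$, we claim that

$$G_k^t-F(w_k^t)=\sum_{r:\ t\in I_r,\ j_r\ge k}\bar\xi^r. \tag{9}$$

Both sides vanish at $t=0$. The batches alive at $t+1$ are those alive at $t$ with level above $j_t$, together with $t$ itself if $j_t<J$. There are three cases.

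- For $k>j_t$, neither side of (9) changes.
- For $k\le j_t<J$, both sides become $\bar\xi^t+G_{j_t+1}^t-F(w_{j_t+1}^t)$.
- For $j_t=J$, both sides become zero.

This proves (9) by induction.

Define the *contribution* of a batch by

$$h_r=-2\gamma\sum_{t\in I_r}q^{t+1}\langle\bar\xi^r,x^t-z^*\rangle.$$

By (9) with $k=0$, these contributions add up to the weighted sum of the scalar products (2):

$$\sum_rh_r=-2\gamma\sum_{t<T}q^{t+1}\langle e^t,x^t-z^*\rangle. \tag{10}$$

Write $r'\prec r$ if $r'\in I_r$ and $j_{r'}<j_r$. In that case $I_{r'}\subseteq I_r$. Let $\mathbb E'_r$ be the expectation conditional on everything drawn before $\mathcal S^r$, including $j_r$. Abbreviate $\Delta(u)=\Delta(u,z^*)$. With $j=j_r$, define

$$\tau_r=\sum_{t=r+1}^{T-1}q^{t-r}(1-p_j)^{t-r-1},\qquad\eta_r=\frac{\theta_jp_j\tau_r}{64},\qquad\mathcal D_j^r=X_{j+1}^r+\frac{\Delta(x^r)+\Delta(w_{j+1}^r)}{\lambda_j},$$

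$$P_r=\theta_j\Big[q^{r+1}\Big(\frac{\mathcal D_j^r}{16}+\frac{\|z^{r+1}-x^r\|^2}{24}\Big)+\frac{p_j}{16}\sum_{t\in I_r}q^{t+1}X_j^t\Big].$$

By (8), $0<\tau_r\le4/(3p_j)$ and $\eta_r\le\theta_j/48$. Given $j_r$, the lifetime depends only on later levels, so

$$\mathbb E_{r+1}\sum_{t\in I_r}q^{t+1}=q^{r+1}\tau_r. \tag{11}$$

The next lemma is the main step.

**Lemma 4 (Amplified error).** *For every batch time $r$,*

$$\mathbb E'_r\,h_r\le\mathbb E'_r\Big[P_r+\eta_r\sum_{r'\prec r}h_{r'}\Big].$$

*Proof.* Put $j=j_r$, $s=1+1/\eta_r$ and $c=4/\tau_r$. Then $c\ge3p_j\ge6\rho$.

*Step 1: the comparison point.* For $t\in I_r$ we have $w_j^t=x^r$, and $w_k^t=w_k^r$ for $k>j$. Put $\bar e=G_{j+1}^r-F(w_{j+1}^r)$. By (9),

$$e^t=\bar e+\bar\xi^r+\sum_{r'\prec r:\ t\in I_{r'}}\bar\xi^{r'}\qquad\text{for }t\in I_r. \tag{12}$$

The operator

$$H(z)=\gamma\big(F(z)+\bar e\big)+\sum_{k>j}a_k(z-w_k^r)$$

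is monotone. Let $u\in\mathcal Z$ solve

$$\big\langle H(u)+\gamma s\bar\xi^r+c(u-x^r),\ z-u\big\rangle\ge0\quad\text{for all }z\in\mathcal Z. \tag{13}$$

Equivalently, $u=R_\nu(\zeta-s\bar\xi^r)$, where

$$\nu=\frac1\gamma\Big(c+\sum_{k>j}a_k\Big)\ge\lambda_j,\qquad\zeta=\frac1\gamma\Big(cx^r+\sum_{k>j}a_kw_k^r\Big)-\bar e.$$

The quantities $\nu,\zeta,s$ are known before $\mathcal S^r$ is drawn. The point $u$ is known before iteration $r+1$. Split $h_r=h'+h''$, with

$$h'=-2\gamma\sum_{t\in I_r}q^{t+1}\langle\bar\xi^r,u-z^*\rangle,\qquad h''=-2\gamma\sum_{t\in I_r}q^{t+1}\langle\bar\xi^r,x^t-u\rangle.$$

*Step 2: the term $h'$.* We have $s\tau_r=\tau_r+64/(\theta_jp_j)\le66/(\theta_jp_j)$. Use (11), the identity $\mathbb E'_r\bar\xi^r=0$, Lemma 2 with $o=z^*$, and (4):

$$\mathbb E'_rh'\le2\gamma q^{r+1}\tau_r\frac{s\,\Gamma(\lambda_j)}{m_j}\mathcal D_j^r\le q^{r+1}\frac{66\,\Gamma(\lambda_j)}{\theta_j\lambda_jm_j}\mathcal D_j^r\le q^{r+1}\frac{\theta_j}{16}\mathcal D_j^r. \tag{14}$$

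*Step 3: the term $h''$.* For $t\in I_r$, monotonicity of $H$ and (13) give

$$\begin{aligned}-2\langle H(x^t),x^t-u\rangle&\le2\gamma s\langle\bar\xi^r,x^t-u\rangle+2c\langle u-x^r,x^t-u\rangle\\&=2\gamma s\langle\bar\xi^r,x^t-u\rangle+c\big(X_j^t-\|u-x^r\|^2-\|x^t-u\|^2\big).\end{aligned}$$

Insert this and (12) into Lemma 3. Using $6\rho\le c$ and $s-1=1/\eta_r$, we obtain for $t\in I_r$

$$\begin{aligned}-\frac{2\gamma}{\eta_r}\langle\bar\xi^r,x^t-u\rangle\le{}&(1-\rho)V_j^t(u)-\mathbb E_tV_j^{t+1}(u)+cX_j^t-c\|u-x^r\|^2\\&-2\gamma\sum_{r'\prec r:\ t\in I_{r'}}\langle\bar\xi^{r'},x^t-u\rangle.\end{aligned}$$

The event $\{t\in I_r\}$ is known before iteration $t$. We may therefore multiply by $q^{t+1}$, sum over $t\in I_r$ and apply $\mathbb E'_r$, which removes the inner expectation $\mathbb E_t$. We treat the resulting terms in turn.

The $V_j$ terms telescope to at most $q^{r+1}V_j^{r+1}(u)$. Since $w_k^{r+1}=x^r$ for $k\le j$,

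$$V_j^{r+1}(u)\le2\|z^{r+1}-x^r\|^2+4\|u-x^r\|^2.$$

By (11), the terms $-c\|u-x^r\|^2$ contribute $-4q^{r+1}\mathbb E'_r\|u-x^r\|^2$. This cancels the last term above.

Now consider $r'\prec r$. Both $u$ and the event $\{r'\prec r\}$ are known before $\mathcal S^{r'}$ is drawn. Hence (11) gives

$$\mathbb E'_{r'}\sum_{t\in I_{r'}}q^{t+1}\langle\bar\xi^{r'},u-z^*\rangle=q^{r'+1}\tau_{r'}\langle\mathbb E'_{r'}\bar\xi^{r'},u-z^*\rangle=0.$$

So $u$ may be replaced by $z^*$ in the terms containing $\bar\xi^{r'}$, and these terms sum to $h_{r'}$. Altogether,

$$\mathbb E'_rh''\le\eta_r\,\mathbb E'_r\Big[2q^{r+1}\|z^{r+1}-x^r\|^2+c\sum_{t\in I_r}q^{t+1}X_j^t+\sum_{r'\prec r}h_{r'}\Big].$$

Finally, $2\eta_r\le\theta_j/24$ and $\eta_rc=\theta_jp_j/16$. Adding (14) completes the proof. □

The contributions $h_r$ can have either sign. The next lemma solves the recursion without taking absolute values.

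**Lemma 5.** $\ \mathbb E\sum_rh_r\le2\,\mathbb E\sum_rP_r$.

*Proof.* Fix $r'$, and let $r_1<\dots<r_k$ be all batch times $r$ with $r'\prec r$. By the definition of lifetimes, their levels strictly decrease. Also, the times $r$ with $r_l\prec r$ are exactly $r_1,\dots,r_{l-1}$.

Define $\pi_{r'}=\prod_{r:\,r'\prec r}(1+\eta_r)$. Telescoping this product gives

$$\pi_{r'}-1=\sum_{r:\ r'\prec r}\eta_r\pi_r.$$

The levels are distinct, so $1\le\pi_{r'}\le\exp(\sum_j\theta_j/48)\le2$.

The number $\pi_r$ depends only on $j_0,\dots,j_r$. We may thus multiply Lemma 4 by $\pi_r$, sum over $r$ and take expectations:

$$\mathbb E\sum_r\pi_rh_r\le\mathbb E\sum_r\pi_rP_r+\mathbb E\sum_{r'}(\pi_{r'}-1)h_{r'}.$$

Move the last sum to the left and use $P_r\ge0$. □

### B.4 Proof of Theorem 1

By (1), $\langle F(x^t),x^t-z^*\rangle\ge\Delta(x^t)$. By Assumption 2 and $\rho\le\gamma\mu/6$, we have $6\rho\|x^t-z^*\|^2\le\gamma\Delta(x^t)$.

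Apply Lemma 3 with $j=J$ and $u=z^*$, multiply by $q^{t+1}$, and sum over $t$. With (10) and Lemma 5, this gives

$$q^T\mathbb EV_J^T(z^*)\le V_J^0(z^*)-\sum_{t<T}q^{t+1}\mathbb E\Big[\gamma\Delta(x^t)+\frac14\sum_ka_kX_k^t\Big]+2\,\mathbb E\sum_rP_r. \tag{15}$$

For $j<J$, the event $\{j_t=j\}$ has probability $p_{j+1}$. It is independent of $x^t$, $z^{t+1}$ and the $w_k^t$. Since lifetimes of one level are disjoint, the first claim of Lemma 3 yields

$$2\,\mathbb E\sum_rP_r\le\sum_{t<T}q^{t+1}\sum_{j<J}\theta_j\,\mathbb E\Big[p_{j+1}\Big(\frac{\mathcal D_j^t}8+\frac{X_0^t}{48}\Big)+\frac{p_j}8X_j^t\Big].$$

By (7) and $p_{j+1}/\lambda_j=\gamma$, it follows that

$$2\,\mathbb E\sum_rP_r\le\sum_{t<T}q^{t+1}\mathbb E\Big[\frac14\sum_ka_kX_k^t+\frac\gamma8\Delta(x^t)+\frac\gamma8\sum_{j<J}\theta_j\Delta(w_{j+1}^t)\Big]. \tag{16}$$

It remains to bound the last term. We have $\mathbb E\Delta(w_k^{t+1})=(1-p_k)\mathbb E\Delta(w_k^t)+p_k\mathbb E\Delta(x^t)$. Unrolling this recursion and using (8) gives

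$$\sum_{t<T}q^{t+1}\mathbb E\Delta(w_k^t)\le\frac4{3p_J}\Delta(z^0)+\frac43\sum_{t<T}q^{t+1}\mathbb E\Delta(x^t). \tag{17}$$

Substitute (16) and (17) into (15). The terms $X_k^t$ cancel. The coefficient of $\Delta(x^t)$ is at most $-\gamma+\frac7{24}\gamma<0$. Therefore

$$q^T\,\mathbb E\|z^T-z^*\|^2\le V_J^0(z^*)+\frac{2^J}{12L}\Delta(z^0)\le\Big(3+\frac{2^J}{12}\Big)\|z^0-z^*\|^2.$$

If (4) holds with $\Gamma^0$, then Lemma 2 and $\mathcal D_j^r$ contain no $\Delta$ terms, and the term $\Delta(z^0)$ does not appear. □

### B.5 Complexity bounds

**Proof of Corollary 1.** Put $\Gamma_j=\Gamma(\lambda_j)+\lambda_j>0$ and $\Lambda_J=(\sum_{j<J}\Gamma_j^{1/3})^3$. Since $\sum_j\lambda_j^{1/3}\le5L^{1/3}$,

$$\inf_J\{L+n\lambda_J+\Lambda_J\}=\mathcal O(L_{\rm eff}).$$

Let $J_*$ be the largest $J$ with $L+\Lambda_J\le n\lambda_J$. It exists because $J=0$ qualifies and every qualifying $J$ has $2^J\le n$.

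For $J\le J_*$ we have $n\lambda_J\ge n\lambda_{J_*}$. For $J>J_*$ we have $L+\Lambda_J\ge L+\Lambda_{J_*+1}>n\lambda_{J_*}/2$. Hence $n\lambda_{J_*}=\mathcal O(L_{\rm eff})$.

Take $J=J_*$, $\theta_j=(\Gamma_j/\Lambda_J)^{1/3}$ and $m_j=\lceil1056\,\Gamma_j/(\theta_j^2\lambda_j)\rceil$. The expected cost of one iteration is

$$2+np_J+\sum_{j<J}2m_jp_{j+1}\le4+np_J+\frac{1056\,\Lambda_J}L=\mathcal O(np_J).$$

By Theorem 1, $\mathcal O((\kappa+2^J)\log\frac n\varepsilon)$ iterations suffice. With $\Gamma^0$, the logarithm is $\log\frac1\varepsilon$. The claim follows from $np_J(\kappa+2^J)=n\lambda_J/\mu+n$, since initialization costs $n$ calls. □

**Proof of Corollary 2.** For the first bound, apply (Pow) to $\Gamma^0\le L^2/\lambda$ with $\lambda=L/\sqrt n$. For the second, apply (Pow) with $C_0=\bar\Gamma$ and $\lambda=L/n$. □

**Proof of Remark 1.** Take $J=\max\{0,\ J_*-\lceil\log_2(1056\log_2^2n)\rceil\}$. If $J\ge1$, then for every $j<J$,

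$$m_j\lambda_j\ge n\lambda_J\ge1056J^2n\lambda_{J_*}\ge1056J^2\Lambda_{J_*}\ge1056J^2\Gamma(\lambda_j).$$

So (4) holds. If $J=0$, there is no condition on batch sizes. An iteration costs $\mathcal O((J+1)np_J)$ calls, and $n\lambda_J=\mathcal O(L_{\rm eff}\log^2n)$. □

**Proof of Remark 2.** Add $\mu(z-z^0)$ to every component, with $\mu=\varepsilon/(2D)$. The noise is unchanged, $\Delta$ increases, and the new resolvent is $R_{\nu+\mu}(\zeta+\mu z^0)$. Hence $\Gamma$ does not increase.

The new problem satisfies Assumption 1 with $2L$. This adds one level to (5), with $\Gamma(2L)\le L/2$. So $L_{\rm eff}$ grows by at most a constant factor.

By monotonicity, the regularized solution $z_\mu$ satisfies $\|z_\mu-z^0\|\le D$. Therefore $\|F(z)\|\le\varepsilon/2+L\|z-z_\mu\|$ for every $z$. Apply Corollary 1 with accuracy $(\varepsilon/(2LD))^2$. □

**Proof of Proposition 1.** We use independent chains, as in Lan and Zhou [2018] and Zhou [2026]. Put

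$$\chi=\frac12\Big(\frac L{\sqrt m}-\mu\Big)\ge\frac L{3\sqrt m},\qquad\vartheta=\frac\chi{\mu+\chi},$$

and choose $N$ with $\vartheta^{2N}\le\varepsilon$. Let $S$ be the forward shift on $\mathbb R^N$ and let $A=(\mu+\chi)(I-\vartheta S)$.

The variable has $m$ blocks $z_k\in\mathbb R^N$, and block $k$ of $F(z)$ is $Az_k-e_1$. Assign $n/m$ components to each block. Each component equals $mF$ on its block and zero elsewhere. Then

$$\mathbb E_i\|F_i(u)-F_i(v)\|^2=m\|F(u)-F(v)\|^2.$$

Since $\|S\|\le1$, we have

$$\|A\|\le\frac L{\sqrt m},\qquad\langle Av,v\rangle\ge\mu\|v\|^2,\qquad\|Av\|^2\le2(\mu+\chi)\langle Av,v\rangle.$$

So Assumptions 1 and 2 hold, and Lemma 1(b) gives $\Gamma\le4\sqrt mL$.

Each block of $z^*$ is proportional to $(1,\vartheta,\dots,\vartheta^{N-1})$. After $K_k$ calls to components of block $k$, only its first $K_k$ coordinates can be nonzero. Its relative squared error is then at least $\vartheta^{2K_k}-\vartheta^{2N}$.

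Let $K=\sum_kK_k$. By Jensen's inequality, $\varepsilon$-accuracy requires $\vartheta^{2\mathbb EK/m}\le2\varepsilon$. Since $\log(1/\vartheta)\le\mu/\chi$, we get $\mathbb EK\ge\frac{m\chi}{2\mu}\log\frac1{2\varepsilon}$, which proves the claim. □

### B.6 Games

Put $\Phi_i(x,y)=f_i(x)+g_i(y)$ and $\Phi=\mathbb E_i\Phi_i$. The operator of (6) is

$$F(z)=\nabla\Phi(z)+Az,\qquad A=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}=-A^\top.$$

**Lemma 6.** *Under Assumptions 3 and 4,*

$$\Gamma(\lambda)\le8\ell+\frac{8\delta^2}\lambda\Big(\frac{\sqrt{\lambda(\ell+\lambda)}}\beta\Big)^{1/\alpha}+\frac{4\delta^2}{n\lambda}.$$

*Proof.* Fix $\nu\ge\lambda$. Put $\ell'=\ell+\nu$, $t=\sqrt{\nu\ell'}\le\ell'$ and $Q=\ell'(t^2I+A^\top A)^{-1}$.

*Step 1: a quadratic bound for the nonlinear resolvent.* Let $w=R_\nu(\zeta)$, $w'=R_\nu(\zeta-h)$ and $D=w-w'$. Then $h=AD+g$, where $g=\nabla\Phi(w)-\nabla\Phi(w')+\nu D$.

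Put $N=\langle h,D\rangle=\langle g,D\rangle$. The function $\Phi+\frac\nu2\|\cdot\|^2$ is $\nu$-strongly convex and $\ell'$-smooth. Hence $\nu\|D\|^2\le N$ and $\|g\|^2\le\ell'N$, which gives

$$\|tD-g\|^2=t^2\|D\|^2-2tN+\|g\|^2\le2(\ell'-t)N.$$

Let $b=(tI-A)^{-1}h$. Skew symmetry gives $\langle b,h\rangle=t\|b\|^2$ and $\ell'\|b\|^2=h^\top Qh$. Since $(tI+A)D=h+tD-g$,

$$N=\langle b,(tI+A)D\rangle\le t\|b\|^2+\|b\|\sqrt{2(\ell'-t)N}\le\ell'\|b\|^2+\frac N2.$$

Thus $\langle h,D\rangle\le2h^\top Qh$, and the left side of (3) is at most $2\,\mathbb E_i\,\xi_i^\top Q\xi_i$.

*Step 2: the noise.* Split $\xi_i=\xi_i'+\xi_i''$ into the parts due to $\nabla\Phi_i$ and to $B_i$. Since $Q\preceq I/\nu$,

$$2\,\xi_i^\top Q\xi_i\le\frac4\nu\|\xi_i'\|^2+4\,\xi_i''^\top Q\xi_i''.$$

Each $\Phi_i$ is convex and $\ell$-smooth, and $A$ does not contribute to $\Delta$. As in Lemma 1(b),

$$\mathbb E_i\|\xi_i'\|^2\le2\ell\big(\Delta(u,o)+\Delta(v,o)\big).$$

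Put $c_k=\ell'/(t^2+\sigma_k^2)$ and $c_{d+1}=0$. This sequence is nonincreasing, with $c_1\le1/\nu$. Since $A^\top A=\operatorname{diag}(BB^\top,B^\top B)$,

$$Q=\sum_{k=1}^d(c_k-c_{k+1})\operatorname{diag}\big(U_kU_k^\top,\ U_k'U_k'^\top\big).$$

If $u-v=(x,y)$, then $\xi_i''=((B_i-B)y,\,-(B_i-B)^\top x)$. Assumption 4 therefore gives

$$\mathbb E_i\,\xi_i''^\top Q\xi_i''\le\delta^2\Big(\frac1d\sum_kc_k+\frac1{n\nu}\Big)\|u-v\|^2.$$

By Assumption 3 and $\int_0^\infty(1+r^{2\alpha})^{-1}dr\le2$,

$$\frac1d\sum_kc_k\le\ell'\int_0^\infty\frac{dr}{t^2+\beta^2r^{2\alpha}}\le\frac2\nu\Big(\frac t\beta\Big)^{1/\alpha}.$$

This proves (3) with the claimed constant evaluated at $\nu$. That constant is nonincreasing in $\nu$, because $\nu^{-1}t^{1/\alpha}=\nu^{1/\alpha-1}(1+\ell/\nu)^{1/(2\alpha)}$ and $\alpha\ge1$. □

**Proof of Theorem 2.** (a) For $\alpha=1$, Lemma 6 gives

$$\Gamma(\lambda)\le8\Big(\ell+\frac{\delta^2}\beta\Big)+\frac{8\delta^2}\beta\sqrt{\frac\ell\lambda}+\frac{4\delta^2}{n\lambda}.$$

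Put $Y=(n\ell\delta^4/\beta^2)^{1/3}$ and apply (Pow) with $n\lambda=L+Y$. The last two terms are then at most $8Y$ and $4L$, which gives the bound on $L_{\rm eff}$.

If $\ell=\mathcal O(\mu)$, then $(\ell/\mu)\log^3n=\mathcal O(n)$ and

$$\frac Y\mu=\mathcal O\Big(n^{1/3}\Big(\frac{\delta^2}{\beta\mu}\Big)^{2/3}\Big)=\mathcal O\Big(n+\frac{\delta^2}{\beta\mu}\Big).$$

Corollary 1 completes part (a).

(b) Put $c=1-\frac1{2\alpha}\ge\frac12$. For $\lambda\le L$ we have $\lambda(\ell+\lambda)\le2\lambda L$. Lemma 6 then gives

$$\Gamma(\lambda)=\mathcal O\Big(L\Big(\frac L\lambda\Big)^c+\frac{L^2}{n\lambda}\Big).$$

Apply (Pow) with $\lambda=Ln^{-1/(1+c)}$ to obtain $L_{\rm eff}=\mathcal O(Ln^{c/(1+c)})$. Since $\frac c{1+c}=\frac{2\alpha-1}{4\alpha-1}$, Corollary 1 completes the proof. □

**Verification of Example 3.** An $N\times d$ matrix of independent standard Gaussians has operator norm at most $\sqrt N+\sqrt d+r$ with probability at least $1-e^{-r^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Apply this with $r=\sqrt d$ to the $nk\times d$ matrix obtained by stacking the $U_k^\top W_i$, after rescaling. With probability at least $1-e^{-d/2}$, every unit $y$ satisfies

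$$\mathbb E_i\|U_k^\top W_iy\|^2\le\frac{\varsigma^2}{nd}\big(\sqrt{nk}+2\sqrt d\big)^2\le8\varsigma^2\Big(\frac kd+\frac1n\Big).$$

Subtracting the average of the $W_i$ can only decrease the left side. The same argument applies to $U_k'^\top W_i^\top$. A union bound over these $2d$ events proves the claim. □

**Verification of Example 4.** For unit $x,y$, the Cauchy–Schwarz inequality gives

$$\mathbb E_i\big(x^\top(B_i-B)y\big)^2\le\mathbb E_i\langle\phi_i,x\rangle^2\langle\psi_i,y\rangle^2\le K.$$

Summing over the $k$ columns of $U_k$, or of $U_k'$, gives the bound $Kk=\delta^2k/d$. □
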